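\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\hel}{\mathrm h}
\newcommand{\hbin}{h_{\mathrm{bin}}}
\newcommand{\nB}{n^*_{\mathrm B}}
\newcommand{\nPF}{n^*_{\mathrm{PF}}}
\newcommand{\bl}{\overline\lambda}
\newcommand{\bpi}{\overline\pi}
\newcommand{\bw}{\overline w}
\newcommand{\Pe}{P_e^{(n)}}

\title{A Short Proof of the Sample Complexity Formula\\ for Simple Binary Hypothesis Testing}
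\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pensia, Jog, and Loh determined, up to universal constants, how many i.i.d.\ samples are needed to test $p$ against $q$ with prior $(\pi,1-\pi)$ and Bayes error $\delta\le\pi/4$. Their answer involves a Hellinger-type divergence and, equivalently, a mutual information. Kazemi, Pensia, and Jog later shortened the proof of the Hellinger part for $\delta\le\pi/16$. We give a simpler proof of the entire theorem. The Hellinger part follows, for all $\delta\le\pi/4$ at once, by summing the weighted AM--GM inequality over the sample space. The inequality between mutual information and Hellinger divergence, which was the technical core of the original proof, follows from one application of Jensen's inequality to the posterior. Neither step needs a reduction to Bernoulli distributions or a case analysis, and both improve the constants of the steps they replace.
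\end{abstract}

\section{Introduction}

In simple binary hypothesis testing, a statistician knows two distributions $p$ and $q$ on a discrete set $\cX$, receives i.i.d.\ samples from one of them, and must say which. Thresholding the likelihood ratio is optimal~\cite{NP33}, but this does not tell us how many samples to collect. For a test $\phi:\cX^n\to\{p,q\}$, the type-I error is $e_1(\phi):=p^{\otimes n}(\phi=q)$ and the type-II error is $e_2(\phi):=q^{\otimes n}(\phi=p)$. One may constrain their average or each of them separately.

\begin{definition}[Bayesian sample complexity]
For a prior $\pi$ on $p$ and a target error $\delta$, let $\nB(p,q,\pi,\delta)$ be the least $n$ for which some test has $\pi e_1(\phi)+(1-\pi)e_2(\phi)\le\delta$.
\end{definition}

\begin{definition}[Prior-free sample complexity]
Let $\nPF(p,q,\alpha,\beta)$ be the least $n$ for which some test has $e_1(\phi)\le\alpha$ and $e_2(\phi)\le\beta$.
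\end{definition}

Under the uniform prior, the answer is governed by the Hellinger divergence $\hel^2(p,q):=1-\sum_x\sqrt{p(x)q(x)}$; see~\cite{Bar02}. Pensia, Jog, and Loh~\cite{PJL24} solved the problem for every prior, using a different argument in each of three ranges of $\delta$. The simplest later proof that we know of is due to Kazemi, Pensia, and Jog~\cite{KPJ25}. It merges the three ranges, but it stops at $\delta=\pi/16$ and does not reprove the characterization by mutual information, which is the most laborious part of~\cite{PJL24}. Both papers reduce their key inequality to Bernoulli distributions and then analyze that case. This raises the following question.

\begin{question}\label{q:main}
Can the whole theorem of~\cite{PJL24} be proved directly, with no reduction to a special case?
\end{question}

We answer it affirmatively, using two elementary inequalities stated in the next section.

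\section{Our results}

Section~\ref{sub:bayes} states the theorem, Section~\ref{sub:two} gives the two ingredients of our proof, and Section~\ref{sub:pf} treats the prior-free problem.

\subsection{Sample complexity in the Bayesian setting}\label{sub:bayes}

For $\lambda\in(0,1)$, put $\cH_\lambda(p,q):=1-\sum_xp(x)^\lambda q(x)^{1-\lambda}$. Let $\Theta$ equal $p$ with probability $\pi$ and $q$ otherwise. Given $\Theta$, let $X_1,X_2,\dots$ be i.i.d.\ with law $\Theta$. We write $\overline t:=1-t$, and $\lesssim$ and $\asymp$ hide only universal constants.

\begin{theorem}[{Bayesian testing; \cite[Theorem 2.1]{PJL24}}]\label{thm:main}
Suppose $\hel^2(p,q)\le1/8$, $\pi\in(0,1/2]$, and $\delta\in(0,\pi/4]$.
\begin{enumerate}
\item (Linear regime) If $\delta\ge\pi/100$ and $\lambda=\frac{\log2}{2\log(1/\pi)}$, then
\[
\nB(p,q,\pi,\delta)\asymp\frac{\pi\log(1/\pi)}{I(\Theta;X_1)}\asymp\frac1{\cH_{1-\lambda}(p,q)}.
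\]
\item (Sublinear regime) If $\pi^2\le\delta\le\pi/100$, $T=\big\lfloor\frac{\log(\pi/\delta)}{\log8}\big\rfloor$, and $\pi'=\pi^{1/T}$, then
\[
\nB(p,q,\pi,\delta)\asymp\log(\pi/\delta)\cdot\nB(p,q,\pi',\pi'/4).
\]
\item (Polynomial regime) If $\delta\le\pi^2$, then $\nB(p,q,\pi,\delta)\asymp\log(1/\delta)/\hel^2(p,q)$.
\end{enumerate}
\end{theorem}

\subsection{Two inequalities}\label{sub:two}

For $0<\delta<\pi\le1/2$, define
\begin{equation}\label{eq:params}
a:=\log\frac\pi\delta,\qquad b:=\log\frac\bpi\delta,\qquad
\lambda_*:=\frac a{a+b}\in\Big(0,\frac12\Big],\qquad
D:=\frac{-\log\big(1-\cH_{1-\lambda_*}(p,q)\big)}{1-\lambda_*}.
\end{equation}
Thus $D$ is the R\'enyi divergence of $q$ from $p$ of order $\lambda_*$. This choice of order is due to~\cite{KPJ25}, whose parameter is our $1-\lambda_*$.

\begin{proposition}[Two-sided bound on $\nB$]\label{prop:renyi}
If $0<\delta<\pi\le1/2$ and $0<D<\infty$, then
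\[
\frac{a-1}D\le\nB(p,q,\pi,\delta)\le\left\lceil\frac{2a}D\right\rceil.
\]
\end{proposition}

Because $\log4>1$, the two numerators are comparable whenever $\delta\le\pi/4$. Every claim in Theorem~\ref{thm:main} other than the one about $I(\Theta;X_1)$ then follows by estimating $\lambda_*$. For the remaining claim, we combine Fano's inequality with the next lemma.

\begin{lemma}[Mutual information versus $\cH$]\label{lem:mi}
For all distributions $p,q$ and all $\pi,\lambda\in(0,1)$,
\[
\lambda\bl\,I(\Theta;X_1)\le\pi^{\bl}\,\bpi^{\lambda}\,\cH_{1-\lambda}(p,q).
\]
\end{lemma}

\subsection{Sample complexity in the prior-free setting}\label{sub:pf}

The prior-free characterization (cf.\ \cite[Corollary 4.8]{PJL24}) needs no further ideas. After exchanging $p$ and $q$ if necessary, we may assume $\beta\le\alpha$.

\begin{corollary}[Prior-free testing]\label{cor:pf}
If $\hel^2(p,q)\le1/8$ and $0<\beta\le\alpha\le1/8$, then
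$\nPF(p,q,\alpha,\beta)\asymp\nB\big(p,q,\frac\beta{\alpha+\beta},\frac{\alpha\beta}{\alpha+\beta}\big)$.
\end{corollary}

\section{Related work}

\paragraph{The original proof.}
In the linear regime, \cite{PJL24} bounds $\nB$ from below by Fano's inequality and from above by the Chernoff bound~\cite{Che52,HR70}. We keep both steps. To match the two bounds, \cite[Lemma 7.4]{PJL24} shows that $I(\Theta;X_1)\le32\lambda^{-1}\pi^{1-2\lambda}\cH_{1-\lambda}(p,q)$ for $\pi,\lambda\le1/2$. Its proof passes to Bernoulli distributions by the joint range theorem~\cite{HV11}. It then compares second derivatives in one of the two biases, using three cases and an auxiliary estimate. Lemma~\ref{lem:mi} replaces this argument, with a constant at least $16$ times smaller. In the sublinear regime, \cite{PJL24} uses a pair of reductions that amplify success and error probabilities. We need neither.

\paragraph{The streamlined proof.}
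The closest work is~\cite{KPJ25}, from which we take the idea of covering all regimes with the single order $\lambda_*$. In our notation, their Theorem~2 gives $a/(2D)\le\nB\le\lceil2a/D\rceil$ for $\delta\le\pi/16$. Our upper bound is the same as theirs. Their lower bound rests on a one-shot inequality proved in three stages: a data-processing reduction to Bernoulli pairs, a lemma bounding the affinity over all Bernoulli pairs with Bayes error exactly $\delta$, and an enlargement of the alphabet to allow errors below $\delta$. The pointwise inequality~\eqref{eq:amgm} replaces all three stages. It gives a stronger bound, since $a-1>a/2$ when $\delta\le\pi/16$. It also reaches $(\pi,\delta)=(1/2,1/8)$, where their one-shot inequality is vacuous.

\paragraph{Other work and techniques.}
Our tools are classical. The AM--GM step is a tangent-plane bound, like those behind variational representations of $f$-divergences. Bruno, Vandenbroucque, and Esposito~\cite{BVE26} use such representations to derive finite-sample converses, including sample complexity bounds through R\'enyi divergences of order above one. Measuring information by the Jensen gap of a concave function of the posterior goes back to DeGroot~\cite{DeG62}; see also~\cite{RW11}. Comparing divergences through their generating functions is standard~\cite{SV16}. In particular, the case $\pi=\lambda=1/2$ of Lemma~\ref{lem:mi} is known, and~\cite[Lemma 3]{RBTS26} proves it by the symmetric version of the convexity argument used here.

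\section{Preliminaries}

\paragraph{Notation.}
Logarithms are to base $e$, and $\hbin(w):=w\log(1/w)+\bw\log(1/\bw)$. By AM--GM we mean the inequality $u^{\bl}v^\lambda\le\bl u+\lambda v$ for $u,v\ge0$ and $\lambda\in(0,1)$. We abbreviate
\[
H(\lambda):=\cH_{1-\lambda}(p,q)=1-\sum_xp(x)^{\bl}q(x)^\lambda,
\qquad\text{so that}\quad H(1/2)=\hel^2(p,q).
\]
If $p=q$, all the quantities compared in Theorem~\ref{thm:main} and Corollary~\ref{cor:pf} are infinite. We therefore assume $p\ne q$, which makes $H$ positive on $(0,1)$.

Let $\Pe$ be the least Bayes error with $n$ samples. Taking the cheaper decision at each point gives
\begin{equation}\label{eq:bayes}
\Pe=\sum_{x\in\cX^n}\min\big(\pi p^{\otimes n}(x),\,\bpi q^{\otimes n}(x)\big).
\end{equation}
We use two standard facts.

\begin{fact}[Changing the order; cf.\ \cite{Bar02,KPJ25}]\label{fact:order}
If $0<s\le t\le1/2$, then $\frac stH(t)\le H(s)\le2H(t)$.
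\end{fact}

\begin{proof}
Restrict the sum defining $H$ to the common support of $p$ and $q$. Each summand is then an exponential function of $\lambda$, so $H$ extends to a nonnegative concave function on $[0,1]$. Concavity on $[0,t]$ gives $H(s)\ge\frac stH(t)$. Concavity on $[s,1]$ gives $H(t)\ge\frac{1-t}{1-s}H(s)\ge\frac12H(s)$.
\end{proof}

\begin{fact}[Fano's inequality for i.i.d.\ samples]\label{fact:fano}
We have $\hbin(\pi)-\hbin(\Pe)\le nI(\Theta;X_1)$.
\end{fact}

\begin{proof}
Fano's inequality~\cite{CT06} bounds the conditional entropy of $\Theta$ given the samples by $\hbin(\Pe)$. The left side is thus at most $I(\Theta;X_1,\dots,X_n)=\sum_kI(\Theta;X_k\mid X_{<k})$. Each term is at most $I(\Theta,X_{<k};X_k)=I(\Theta;X_1)$, since the samples are i.i.d.\ given $\Theta$.
\end{proof}

\section{Bayesian testing problem: The two inequalities}

\subsection{Proof of Proposition~\ref{prop:renyi}}

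Write $\lambda=\lambda_*$, so that $\bl a=\lambda b$ and $\lambda\le\bl$. For $x\in\cX^n$, let $u=p^{\otimes n}(x)$ and $v=q^{\otimes n}(x)$. By~\eqref{eq:params}, \eqref{eq:bayes}, and the product structure,
\[
\sum_xu^{\bl}v^\lambda=(1-H(\lambda))^n=e^{-\bl nD},
\qquad
\sum_x\min(e^au,e^bv)=\frac\Pe\delta.
\]

\paragraph{Lower bound.}
Since $\bl a=\lambda b$, the quantity $e^{\bl a}u^{\bl}v^\lambda$ equals both $(e^au)^{\bl}v^\lambda$ and $u^{\bl}(e^bv)^\lambda$. Applying AM--GM to each form, and then using $\lambda\le\bl$, we get
\begin{equation}\label{eq:amgm}
e^{\bl a}u^{\bl}v^\lambda
\le\min\big(\bl e^au+\lambda v,\ \bl u+\lambda e^bv\big)
\le\bl u+\lambda v+\bl\min(e^au,e^bv).
\end{equation}
If $\Pe\le\delta$, summing over $x$ gives $e^{\bl(a-nD)}\le1+\bl\le e^{\bl}$. Hence $nD\ge a-1$.

\paragraph{Upper bound.}
We have $\min(e^au,e^bv)\le(e^au)^{\bl}(e^bv)^\lambda=e^{2\bl a}u^{\bl}v^\lambda$. Summing over $x$ gives $\Pe/\delta\le e^{\bl(2a-nD)}$, which is at most $1$ once $nD\ge2a$. \qed

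\subsection{Proof of Lemma~\ref{lem:mi}}

Let $g(w):=w^{\bl}\,\bw^{\lambda}$. On $(0,1)$ we have $g(w)\ge w\bw$, and so
\[
g''(w)=-\lambda\bl\,\frac{g(w)}{(w\bw)^2}\le-\frac{\lambda\bl}{w\bw}=\lambda\bl\,\hbin''(w).
\]
Thus the continuous function $g-\lambda\bl\hbin$ is concave on $[0,1]$.

Let $m=\pi p+\bpi q$ be the law of $X_1$, and let $W:=\pi p(X_1)/m(X_1)$ be the posterior probability that $\Theta=p$. Then $\E W=\pi$, and
\[
\E\,\hbin(W)=\hbin(\pi)-I(\Theta;X_1),
\qquad
\E\,g(W)=\sum_x(\pi p(x))^{\bl}(\bpi q(x))^\lambda=g(\pi)\big(1-H(\lambda)\big).
\]
Jensen's inequality $\E[g(W)-\lambda\bl\hbin(W)]\le g(\pi)-\lambda\bl\hbin(\pi)$ therefore says exactly that $\lambda\bl\,I(\Theta;X_1)\le g(\pi)H(\lambda)$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pf}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $n^*:=\nB(p,q,\pi,\delta)$ and $L:=\log(1/\pi)\ge\log2$. Fact~\ref{fact:order} gives $H(\lambda_*)\le2\hel^2(p,q)\le1/4$. Hence $H(\lambda_*)\le D\le\frac83H(\lambda_*)<1$. Also $a\ge\log4>4/3$, so $a-1\ge a/4$. Proposition~\ref{prop:renyi} now yields $a/(4D)\le n^*\le3a/D$, and thus $n^*\asymp a/H(\lambda_*)$.

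Since $\delta\le\pi\bpi\le1$, the sum $a+b=\log(\pi\bpi/\delta^2)$ is within a factor of $2$ of $\log(1/\delta)=a+L$. So $\lambda_*\asymp a/(a+L)$, and Fact~\ref{fact:order} gives
\begin{equation}\label{eq:master}
n^*\asymp\frac a{H(s)}\qquad\text{whenever } s\in(0,1/2]\text{ and } s\asymp\frac a{a+L}.
\end{equation}
Each part of the theorem corresponds to a choice of $s$.

\medskip\noindent\emph{Linear regime.}
Here $a\asymp1$ and $a+L\asymp L$. Taking $s=\lambda=\frac{\log2}{2L}$ gives $n^*\asymp1/H(\lambda)$.

For this $\lambda$ we have $\pi^{\bl}=\sqrt2\,\pi$ and $\bl\ge1/2$, so Lemma~\ref{lem:mi} gives $I(\Theta;X_1)\le\frac{4\sqrt2}{\log2}\,\pi LH(\lambda)$. In the other direction, Fact~\ref{fact:fano} gives
\[
n^*I(\Theta;X_1)\ge\hbin(\pi)-\hbin(\pi/4)\ge\pi L-\frac\pi4\log\frac4\pi\ge\frac{\pi L}4.
\]
Here we used that $\hbin(w)$ and $\bw\log(1/\bw)$ increase on $[0,1/2]$, and that $\log(4/\pi)\le3L$. Altogether,
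\[
\frac{\pi L}{I(\Theta;X_1)}\lesssim n^*\asymp\frac1{H(\lambda)}\lesssim\frac{\pi L}{I(\Theta;X_1)}.
\]

\medskip\noindent\emph{Sublinear regime.}
Here $\log100\le a\le L$. Hence $T\asymp a$ and $\log(1/\pi')=L/T\ge\log8$. Take
\[
s=\frac{\log2}{2\log(1/\pi')}\asymp\frac aL\asymp\frac a{a+L}.
\]
The linear regime with prior $\pi'$ shows that $1/H(s)\asymp\nB(p,q,\pi',\pi'/4)$, so \eqref{eq:master} is the claim.

\medskip\noindent\emph{Polynomial regime.}
Here $a\ge L$, so $a\asymp a+L=\log(1/\delta)$. Take $s=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pf}]
Let $\pi=\beta/(\alpha+\beta)\le1/2$ and $\delta=\pi\alpha=\bpi\beta$. The Bayes error of a test is $\delta(e_1/\alpha+e_2/\beta)$, so
\[
\nB(p,q,\pi,2\delta)\le\nPF(p,q,\alpha,\beta)\le\nB(p,q,\pi,\delta).
\]
As $2\delta\le\pi/4$, formula~\eqref{eq:master} applies at both ends. Doubling $\delta$ lowers $a\ge\log8$ by $\log2$, which changes $a$ and $a+L$ by factors of at most $3/2$. The same $s$ thus serves for both ends, and they agree up to constants.
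\end{proof}

\section{Discussion}

Two observations make the proof short. First, at the order chosen in~\cite{KPJ25}, one and the same factor can be absorbed into either argument of the geometric mean. This produces the minimum that defines the Bayes error, so the converse holds pointwise. Second, in the posterior coordinate, neither function being compared depends on $p$, $q$, or $\pi$. The comparison of second derivatives then reduces to $w^{\bl}\,\bw^\lambda\ge w\bw$. Our argument does not address the weak detection regime $\delta/\pi\to1$, which~\cite{PJL24} poses as an open problem.

\end{document}
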